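# DOUBLY LOGARITHMIC CONVEX QUADRATIC RELAXATIONS OF TRIGONOMETRIC FUNCTIONS AND APPLICATIONS TO OPTIMAL TRANSMISSION SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many convex quadratic constraints are needed to relax a trigonometric function when auxiliary variables are allowed. We show that the convex hull of the graph of sine or cosine over a fixed interval can be approximated within $\varepsilon$ by $O(\log\log(1/\varepsilon))$ variables, linear constraints and parabolas $q^2\le p$. This order is optimal, even if non-convex quadratic constraints and binary variables are permitted. The upper bound holds for every univariate factorable function without singularities on the interval. It also holds for epigraphs of such functions of several variables, over a polytope on which the Hessian is positive definite. Using perspective constraints, we obtain the same size for the joint on/off hull of the trigonometric and trilinear terms of a switchable power line whose angle range is at most $\pi$. The results are asymptotic and allow arbitrary real coefficients.

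**Key words.** Mixed-Integer Nonlinear Programming, Extended Formulations, Trigonometric Functions, On/Off Constraints, Optimal Transmission Switching

**AMS subject classifications.** 90C11, 90C20, 90C25, 90C26

## 1. Introduction.

We consider mixed-integer nonlinear programs containing constraints of the form

$$y=f(x),\qquad x^l\le x\le x^u, \tag{1}$$

possibly enforced only when a binary variable equals one. In power systems, $f$ is the sine or the cosine.

Bestuzheva, Hijazi and Coffrin [2] treat (1) in two steps. They bound $f$ by a parabola adapted to the interval, and they convexify the on/off version of that parabola by a perspective function. The second step is exact, but the first leaves a gap. We ask how quickly this gap can be closed with several parabolas linked by auxiliary variables.

A *parabolic formulation* of a set expresses it as the projection of a system of linear constraints and constraints $q^2\le p$, where $p$ and $q$ are variables. A *perspective formulation* may also contain rotated cones $q^2\le pr$, $p,r\ge0$. The *size* is the number of variables plus the number of constraints. An *$\varepsilon$-relaxation* of $H\subseteq\mathbb R^n$ is a set $R$ with

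$$H\subseteq R\subseteq H+[-\varepsilon,\varepsilon]^n .$$

Throughout, $0<\varepsilon\le1/16$ and $\ell(\varepsilon)=\log_2\log_2(1/\varepsilon)$. Replacing $\varepsilon$ by a fixed power or fraction of itself changes $\ell(\varepsilon)$ by at most a constant factor.

A function is *factorable* on a compact set if it is built from constants, coordinates, sums, products, reciprocals, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$. Denominators must be nonzero, and arguments of logarithms positive, on the whole set. We prove the following.

- For a factorable $f$, the convex hull of (1) has $\varepsilon$-relaxations with parabolic formulations of size $O(\ell(\varepsilon))$. No curvature assumption is needed (Theorem 11).
- The same bound holds for the epigraph of a multivariate factorable function over a polytope on which its Hessian is positive definite (Theorem 6 and Corollary 10).
- For sine and cosine on a fixed interval, every system of quadratic constraints needs size $\Omega(\ell(\varepsilon))$ (Theorem 12).
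- For angle ranges up to $\pi$, the joint hull of $(\theta,\cos\theta,\sin\theta)$ and its on/off version with voltage products have $\varepsilon$-relaxations with perspective formulations of size $O(\ell(\varepsilon))$ (Theorems 13 and 14).

### 1.1. Related work.

The Quadratic Convex (QC) relaxation of power flows [9] uses a fixed number of linear and quadratic inequalities per trigonometric term. It has been tightened through asymmetrical bounds [2], finer polyhedral envelopes [13] and extreme-point formulations of on/off trilinear terms [8]. Göß, Burlacu and Martin [7] reach a prescribed accuracy with families of parabolas in the original variables.

Auxiliary variables can reduce the size sharply. Ben-Tal and Nemirovski [1] approximate a disc with $O(\log(1/\varepsilon))$ linear inequalities. No polyhedral relaxation of a curved arc does better: it needs $\Omega(\varepsilon^{-1/2})$ edges, and $m$ inequalities produce at most $2^m$. Fawzi, Saunderson and Parrilo [6] approximate the logarithm with $O(\sqrt{\log(1/\varepsilon)})$ second-order cones. They also describe unpublished work of Glineur, to whom the idea of modelling the logarithm through the arithmetic-geometric mean (AGM) is due.

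Evaluating elementary functions by the AGM is classical [3, 4], and Tang and Townsend [17] recently used it to build small rational neural networks. An evaluation algorithm, however, is a system of non-convex equations. The real AGM happens to be concave, but the complex iteration behind the sine has no such property. Our main tool converts a well-conditioned quadratic computation of a strongly convex function into convex parabolas, whatever the curvature of its intermediate steps.

The conversion proves a Jensen inequality for linear functionals, in the spirit of Lasserre [12]. It uses decompositions into squared differences, as in Scheiderer's second-order cone representations of semialgebraic sets [15, 16]. The new points are that parabolas suffice and that the size is linear in the length of the computation, up to an additive $O(\ell(\varepsilon))$.

Section 2 develops the conversion. Section 3 applies it to trigonometric functions and proves the lower bound. Section 4 treats transmission switching, and Section 5 concludes.

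## 2. Parabolic Formulations for Convex Functions.

We say that a convex function $f$ has *small relaxations* on $D$ if, for every $\varepsilon$, some set $R$ with

$$\operatorname{epi}f\subseteq R\subseteq\operatorname{epi}(f-\varepsilon)$$

has a parabolic formulation of size $O(\ell(\varepsilon))$. Both epigraphs are taken over $D$. Implicit constants never depend on $\varepsilon$, and $\|\cdot\|$ is the maximum norm.

### 2.1. Moment systems.

Given a set $X$, we *name* finitely many bounded functions on $X$, including $1$. The unknown is a linear functional $E$ on their span, represented by its values on a basis. For each named $h$ we require $\inf h\le Eh\le\sup h$. In particular, $E1=1$.

To *impose* $g$ means to name $g$ and $g^2$ and to add the parabola $(Eg)^2\le E(g^2)$. Evaluation at any point of $X$ satisfies all these constraints.

For $a\in X$, write

$$\Delta g=g-g(a),\qquad V_a(g)=E[(\Delta g)^2].$$

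If $g$ is imposed, then $V_a(g)\ge(Eg-g(a))^2\ge0$. If $g$, $h$ and $g\pm\tau h$ are imposed, with $\tau>0$, it follows that

$$2\tau\,|E[\Delta g\,\Delta h]|\le V_a(g)+\tau^2V_a(h). \tag{2}$$

The case $\tau=1$ gives

$$V_a(\alpha g+\beta h)\le\max\{V_a(g),V_a(h)\}\quad\text{if }|\alpha|+|\beta|\le1. \tag{3}$$

### 2.2. Controlling squares.

A true expectation satisfies $V_a(g^2)\le4(\sup|g|)^2V_a(g)$. We need parabolas that enforce a similar inequality, and begin with a fixed system for two variables.

**Lemma 1.** *Let $m=u^2+v^2$. There are constants $\rho_0>0$, $C_0\ge1$ and a finite set $\mathcal G\subset\mathbb R[u,v]$ of polynomials of degree at most four with the following property. Let $E$ be a linear functional on polynomials of degree at most eight, with $E1=1$ and $(Eg)^2\le E(g^2)$ for all $g\in\mathcal G$. Then, for $\|a\|\le\rho_0$,*

$$\max\{V_a(u^2),V_a(v^2),V_a(m)\}\le C_0\big(V_a(u)+V_a(v)+V_a(m^2)\big).$$

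*Proof.* Let $\phi$ be the vector of monomials of degrees one to four, and let $\mathcal P$ be the span of the monomials of degrees two to eight. For a symmetric matrix $G$, let $L_a(G)\in\mathcal P$ be the polynomial $(\Delta\phi)^TG\,\Delta\phi$, written in coordinates centered at $a$. The linear map $L_a$ depends continuously on $a$, and $L_0$ is onto.

Put $T_a=(\Delta u)^2+(\Delta v)^2+(\Delta(m^2))^2$, in the same coordinates. We have

$$T_0=m+m^4=\tfrac12(m+m^2+m^3+m^4)+\tfrac12(1-m)^2(u^2+v^2+m^2).$$

The first term is a positive combination of the squares of all entries of $\phi$. The second is a sum of squares of linear combinations of these entries. Hence $T_0=L_0(G_0)$ with $G_0\succ0$.

The matrix $G_0$ is interior to a cone generated by finitely many matrices $cc^T$. Let $\mathcal G$ consist of the corresponding polynomials $c^T\phi$.

Let $p\in\{u^2,v^2,m\}$. By surjectivity and continuity, for all small $a$ and $\delta>0$ the equation $L_a(G)=T_a-\delta(\Delta p)^2$ has a solution in this cone. Thus

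$$T_a-\delta(\Delta p)^2=\sum_{g\in\mathcal G}\lambda_g(\Delta g)^2,\qquad\lambda_g\ge0.$$

Apply $E$ and take $C_0=1/\delta$. ∎

The right-hand side contains a term of higher degree. We merge these terms along a binary tree until they become negligible.

**Lemma 2.** *For every $\eta\in(0,1)$ there is $r(\eta)>0$ with the following property. If $|g_1|,\dots,|g_s|\le r(\eta)$ on $X$, then a moment system of size $O(s+\ell(\varepsilon))$ implies*

$$\max_jV_a(g_j^2)\le\eta\max_jV_a(g_j)+\varepsilon\qquad\text{for all }a\in X.$$

*Proof.* Put $\kappa=3C_0$ and $r_0=\min\{\rho_0,1/(4\kappa)\}$. Assume first that $|g_j|\le r_0$.

The functions $g_j$ form level $0$. To form level $i+1$, pair the functions of level $i$, padding with zero if needed, and replace each pair $(u,v)$ by $\kappa(u^2+v^2)$. Level $i$ is bounded by $r_i$, where $r_{i+1}=2\kappa r_i^2$. Hence $r_i\le\rho_0$ and $2\kappa r_i\le2^{-2^i}$.

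Stop at level $K=\lceil\ell(\varepsilon)\rceil$. There are $O(s+K)$ functions in total. Impose each of them and its square, and add the system of Lemma 1 for each pair.

Let $A_i$ and $B_i$ be the maxima of $V_a(g)$ and $V_a(g^2)$ over level $i$. We show by backward induction that

$$B_i\le4C_0A_i+\varepsilon .$$

At the last level, the bounds on named functions give $B_K\le2r_K^4\le\varepsilon$. For $i<K$, let $Z=\max\{B_i,A_{i+1}/\kappa^2\}$. Lemma 1 and the induction hypothesis give

$$Z\le2C_0A_i+\frac{C_0}{\kappa^4}(4C_0A_{i+1}+\varepsilon)\le2C_0A_i+\frac Z2+\frac\varepsilon2,$$

which proves the claim.

Finally, apply the case $i=0$ to the functions $g_j/\sigma$, where $\sigma^2=\eta/(4C_0)$. This gives the lemma with $r(\eta)=\sigma r_0$. ∎

### 2.3. Functions with positive curvature.

We now describe the computations that can be converted.

**Definition 3.** *Let $C\ge1$. A $(C,\varepsilon)$-scheme is a list $g_1,\dots,g_s$ of holomorphic functions on $\{x\in\mathbb C^n:\|x\|<1/(2C)\}$, real at real points and zero at the origin. Each $g_j$ must have one of the following types, with real coefficients:*

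- *(S1) $g_j$ is a coordinate;*
- *(S2) $|g_j(x)|\le\varepsilon\|x\|$ on the whole domain;*
- *(S3) $g_j=\alpha g_k+\beta g_m$, with $k,m<j$ and $|\alpha|+|\beta|\le1$;*
- *(S4) $g_j=c\,g_kg_m$, with $|c|\le C$ and arbitrary $k,m$.*

*The scheme computes $f$ at $x_0$ if $f(x_0+x)=f(x_0)+c\,g_j(x)$ for some $j$ and some $|c|\le C$. An analytic function is tame at $x_0$ if there is a constant $C$ such that, for every $\varepsilon$, a $(C,\varepsilon)$-scheme of length $O(\ell(\varepsilon))$ computes it at $x_0$.*

Type (S4) may refer to later members, so implicit equations are allowed. The function $M=\max_j|g_j|$ satisfies $M\le\max\{\|x\|,CM^2\}$. At each point, therefore, $M\le\|x\|$ or $M\ge1/C$. By continuity,

$$|g_j(x)|\le\|x\|. \tag{4}$$

Write $g_j=\bar g_j+\hat g_j$, where $\bar g_j$ is the linear part at the origin. The remainder $\hat g_j$ is zero for type (S1) and is bounded by $2\varepsilon\|x\|$ for type (S2). It equals $\alpha\hat g_k+\beta\hat g_m$ for type (S3) and $g_j$ for type (S4).

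**Lemma 4.**

1. *Polynomials are tame, and compositions of tame functions are tame.*
2. *If a univariate $f$ is tame at $x_0$ and $f'(x_0)\ne0$, its local inverse is tame at $f(x_0)$.*
3. *If a univariate $f$ is tame at $0$, so is $(f(x)-f(0))/x$.*

*Proof.* 1. Affine functions and the product of two coordinates have schemes of constant length, so it suffices to treat composition. Suppose the components of an inner map have $(C_1,\varepsilon)$-schemes. By (4), its increment $y(x)$ satisfies $\|y(x)\|\le C_1\|x\|$.

Given a $(C_2,\varepsilon)$-scheme $(G_j)$ for the outer function, append the functions $G_j(y(x))/C_1$ to the inner schemes. Outer coordinates become members of type (S3), and the other types are preserved. The result is a $(C_1C_2,\varepsilon)$-scheme, and the lengths add.

2. After affine changes, $x_0=f(0)=0$ and $f'(0)=1$. Then $y=f(x)=x+c\,\hat g(x)$ for a member $g$ of the scheme. The inverse is holomorphic on a fixed disc on which $|x|\le2|y|$. As functions of $y$, list in order

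$$y,\qquad\text{all }\hat g_j,\qquad\frac{x}{2C}=\frac{y}{2C}-\frac{c}{2C}\,\hat g,\qquad\text{all }\frac{g_j}{2C}.$$

Write every product in terms of the last group. Its coefficient is then at most $4C^3$, and we obtain a $(C',4\varepsilon)$-scheme with $C'$ independent of $\varepsilon$.

3. Put $g^\flat=g/x-g'(0)$ and append the functions $g_j^\flat/(2C)$. Type (S1) gives zero. Type (S2) is preserved with error $2\varepsilon$ by the Schwarz lemma, and type (S3) is preserved by linearity. For type (S4),

$$\frac{g_j^\flat}{2C}=\frac{c\,g_m'(0)}{2C}\,g_k+\frac12\Big(2c\,g_k\,\frac{g_m^\flat}{2C}\Big).$$

Since $|g_m'(0)|\le1$ by (4), this is one step of type (S4) followed by one of type (S3). ∎

**Proposition 5.** *If $f$ is tame at $x_0$ and $\nabla^2f(x_0)\succ0$, then $f$ has small relaxations on a cube centered at $x_0$.*

*Proof.* Let $x_0=0$, and choose $\kappa>0$ with $\nabla^2f(0)\succeq2\kappa I$. Take a $(C,\varepsilon)$-scheme for $f$ of length $O(\ell(\varepsilon))$. Since

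$$gh=\Big(\frac{g+h}2\Big)^2-\Big(\frac{g-h}2\Big)^2,$$

we may double $C$ and assume that every product is a square $cg_k^2$. The new squares go at the start of the list and the half-sums and half-differences at its end.

Let $\eta\le1/(2C^2)$ and $\rho\le\min\{r(\eta),1/(4C)\}$ be positive constants to be fixed below. Put $X=[-\rho,\rho]^n$, so that $|g_j|\le\rho$ on $X$. Take the system of Lemma 2 and also impose:

- $x_i$, $x_i\pm x_k$, and $n$ linear forms whose squares sum to $\frac12x^T\nabla^2f(0)x-\kappa\sum_ix_i^2$;
- $g_j$, $\bar g_j$, $\hat g_j$ and $\hat g_j\pm\sqrt\eta\,\bar g_j$, for every $j$;
- $g_k\pm g_m$ and $\hat g_k\pm\hat g_m$, for every step of type (S3).

The size is $O(\ell(\varepsilon))$. For a feasible $E$, put

$$a=Ex\in X,\qquad V=V_a,\qquad M=E[(x-a)(x-a)^T],\qquad\mu=\operatorname{tr}M .$$

The first group of constraints gives $|M_{ik}|\le\mu\le4n\rho^2$ and $\frac12\langle\nabla^2f(0),M\rangle\ge\kappa\mu$. By (4), the coefficients of $\bar g_j$ have absolute sum at most one, so $V(\bar g_j)\le\mu$.

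Let $A=\max_jV(g_j)$. Members of type (S2) have $V(g_j)=O(\varepsilon)$. By Lemma 2, members of type (S4) have $V(g_j)\le C^2(\eta A+\varepsilon)$. Inequality (3) now gives $A\le\mu+C^2\eta A+O(\varepsilon)$. Applying (3) to the remainders as well, we get

$$A\le2\mu+O(\varepsilon),\qquad V(\hat g_j)\le2C^2\eta\mu+O(\varepsilon).$$

It follows from (2) that

$$|V(g_j)-V(\bar g_j)|\le\sqrt\eta\,V(\bar g_j)+(1+\eta^{-1/2})V(\hat g_j)\le5C^2\sqrt\eta\,\mu+O(\varepsilon). \tag{5}$$

Next consider the linear functional $J(g)=Eg-g(a)$. It vanishes on coordinates and is $O(\varepsilon)$ on members of type (S2). Moreover,

$$J(g^2)=V(g)+2g(a)J(g).$$

Hence $J^*=\max_j|J(g_j)|$ satisfies $J^*\le C(A+2\rho J^*)+O(\varepsilon)$, and so $J^*\le4C\mu+O(\varepsilon)$.

Finally, consider the linear functional $S(g)=J(g)-\frac12\langle\nabla^2g(0),M\rangle$. It vanishes on coordinates and is $O(\varepsilon)$ on members of type (S2), by Cauchy's estimates. For a square,

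$$S(g_k^2)=V(g_k)-V(\bar g_k)+2g_k(a)J(g_k).$$

Steps of type (S3) cannot increase the maximum of $|S|$. By (5),

$$|S(g_j)|\le(5C^3\sqrt\eta+8C^2\rho)\mu+O(\varepsilon)\qquad\text{for all }j.$$

Since $f=f(0)+cg_j$ for some $j$, we conclude that

$$Ef-f(Ex)\ge(\kappa-5C^4\sqrt\eta-8C^3\rho)\mu-O(\varepsilon).$$

Choose $\eta$, and then $\rho$, so that the bracket is nonnegative and $f$ is convex on $X$. Neither choice depends on $\varepsilon$. The set $\{(Ex,y):E\text{ feasible},\ y\ge Ef\}$ lies between $\operatorname{epi}f$ and $\operatorname{epi}(f-O(\varepsilon))$. Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 6.** *Let $f$ be analytic near a polytope $D$. If $f$ is tame and has positive definite Hessian at every point of $D$, then $f$ has small relaxations on $D$.*

*Proof.* The Hessian is positive definite on a convex open neighborhood of $D$. For $x_0\in D$, Proposition 5 gives a cube $U$ in this neighborhood and a relaxation $R_U$. Choose a cube $\Sigma\subseteq\nabla f(U)$ centered at $\nabla f(x_0)$, and consider the constraints

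$$(x',y')\in R_U,\qquad y\ge y'+\sigma^T(x-x')\quad\text{for every vertex }\sigma\text{ of }\Sigma. \tag{6}$$

They are valid for $\operatorname{epi}f$. Indeed, the minimax theorem gives

$$\min_{x'\in U}\max_{\sigma\in\Sigma}\,[f(x')+\sigma^T(x-x')]=\max_{\sigma\in\Sigma}\min_{x'\in U}\,[f(x')+\sigma^T(x-x')]\le f(x),$$

because each inner minimum on the right is the value of a tangent plane of $f$.

If $\nabla f(x)\in\Sigma$, then (6) implies

$$y\ge f(x')-\varepsilon+\nabla f(x)^T(x-x')\ge f(x)-\varepsilon.$$

Finitely many cubes $\Sigma$, independent of $\varepsilon$, cover $\nabla f(D)$. Intersect their systems and add $x\in D$. ∎

### 2.4. Points of zero curvature.

Theorem 6 does not cover the sine on $[0,\pi/2]$. Near the inflection point there are about $\log(1/\varepsilon)$ relevant scales, and relaxing them separately would be too expensive. We let them share one relaxation, using the reflection technique of [1, 10].

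**Lemma 7.** *Let $W$ be a geometric progression of $2^p+1$ positive numbers. The cone generated by the vectors $(1,w,w^2)$, $w\in W$, has a linear formulation of size $O(p+1)$.*

*Proof.* The case $p=0$ is clear. For $p\ge1$, let $c$ be the middle term of $W$, and let $K'$ be the cone for the terms $w\le c$. The linear map

$$\sigma(m_0,m_1,m_2)=(m_2/c^2,\ m_1,\ c^2m_0)$$

sends $K'$ onto the cone for the terms $w\ge c$. The set

$$\{m+\tau(-1,0,c^2):\ m\in K',\ 0\le\tau\le m_0-m_2/c^2\}$$

is convex and is the union of the segments $[m,\sigma(m)]$, $m\in K'$. It therefore equals $\operatorname{conv}(K'\cup\sigma K')$. Each doubling adds a constant to the size. ∎

**Proposition 8.** *If a univariate $f$ is tame at $0$ and convex on a right neighborhood of $0$, then $f$ has small relaxations on some interval $[0,\rho]$, $\rho>0$.*

*Proof.* We first record how pieces are joined. Let $g$ be convex on $[t_0,t_p]$, with $t_0<\dots<t_p$. If $0\le d_i\le t_i-t_{i-1}$, then

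$$g\Big(t_0+\sum_id_i\Big)-g(t_0)\le\sum_i\big(g(t_{i-1}+d_i)-g(t_{i-1})\big), \tag{7}$$

with equality when the intervals are filled from left to right. So $\operatorname{epi}g$ is a translate of the Minkowski sum of the epigraphs of its pieces. When relaxations are summed, sizes and errors add.

We may assume that $f$ is not affine. Subtracting the tangent and scaling gives $f(x)=x^dh(x)$, with $d\ge2$ and $h(0)=1$. On $[0,\varepsilon]$ the inequality $y\ge0$ has error $O(\varepsilon)$. By (7), it remains to treat $X=[\varepsilon,\rho]$ for $\varepsilon<\rho$.

*The shared relaxation.* Put

$$F(t,w)=t^dh(wt),\qquad\Phi(t,w)=F(t,w)+\gamma w^2 .$$

By Lemma 4, $\Phi$ is tame at $(1,0)$. For a large constant $\gamma$, its Hessian there is positive definite. Proposition 5 gives a relaxation $R_\Phi$ on $U=[1-\delta,1+\delta]\times[-\delta,\delta]$ for every sufficiently small $\delta\le1/2$. We take $\rho\le\delta/2$.

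Fix an offset $\beta\in[1,4]$. Each $x\in X$ is uniquely $wt$, with $w\in\beta4^{\mathbb Z}$ and $t\in[1/2,2)$. Only $O(\log(1/\varepsilon))$ consecutive values of $w$ occur. Let $\bar t=t$ if $|t-1|\le\delta$, and $\bar t=1$ otherwise. Then $(\bar t,w)\in U$.

Consider a point $a=vb\in X$, with $v\in\beta4^{\mathbb Z}$ and $|b-1|\le\rho$. Define

$$K_a(x)=\Phi(\bar t,w)-\Phi(b,v)-\nabla\Phi(b,v)^T(\bar t-b,\,w-v).$$

Since $f(x)=w^dF(t,w)$ and $f'(a)=v^{d-1}F_t(b,v)$, expanding gives

$$f(x)-f(a)-f'(a)(x-a)=v^d\big(K_a(x)+P_{a,p(x)}(w/v)\big), \tag{8}$$

where $p(x)=(F(t,w),\,t,\,F(\bar t,w),\,\bar t)$ and

$$P_{a,p}(\tau)=p_1\tau^d-p_3-F_t(b,v)(p_2\tau-p_4)+vF_w(b,v)(\tau-1)-\gamma v^2(\tau-1)^2 .$$

This polynomial is affine in $p$. As $\rho\to0$, the coefficients $(F_t(b,v),\,vF_w(b,v),\,\gamma v^2)$ tend uniformly to $(d,0,0)$.

*The remainder.* Let $\mathcal K$ be the cone of polynomials $\sum_{i=0}^{d-2}\tau^iq_i(\tau)$, where each $q_i$ has degree at most two and is nonnegative on $4^{\mathbb Z}$. Consider

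$$\Pi(\tau)=\tau^d-d\tau+d-1=(\tau-1)^2\sum_{i=0}^{d-2}(d-1-i)\tau^i .$$

Among polynomials of degree at most $d$:

- (i) those close to $\Pi$ that vanish at $1$ belong to $\mathcal K$;
- (ii) for $t\in[1/2,2]\setminus\{1\}$, those close to $\Pi(t\tau)$ belong to $\mathcal K$.

Indeed, a factorization into coprime factors varies continuously. A nearby polynomial is thus a monic quadratic times a polynomial with positive coefficients. In (i), the roots of the quadratic are $1$ and a number near $1$. In (ii), they are near $1/t\notin4^{\mathbb Z}$. In both cases the quadratic is nonnegative on $4^{\mathbb Z}$.

Choose a square $T_0$ centered at $(1,1,1,1)$ in the plane $p_1=p_3$, $p_2=p_4$. On this plane $P_{a,p}(1)=0$. By (i), if $T_0$ and $\rho$ are small, then $P_{a,p}\in\mathcal K$ for all $p\in T_0$. Now fix $\delta$ so that $(t^d,t,t^d,t)$ is in the relative interior of $T_0$ whenever $|t-1|\le\delta$.

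By (ii) and compactness, the set

$$\{(t^d,t,1,1):\ t\in[1/2,2],\ |t-1|\ge\delta\}$$

is covered by the interiors of finitely many cubes $T_1,\dots,T_J$ on which $P_{a,p}\in\mathcal K$ for small $\rho$. Fix $\rho$ so small that, in addition, $p(x)\in T_0\cup\dots\cup T_J$ for all $x\in X$. These choices do not depend on $\varepsilon$ or $\beta$.

Write $p(x)=\sum_\nu\mu_\nu(x)p^\nu$ as a convex combination of the vertices of these polytopes. Then

$$P_{a,p(x)}(w/v)=\sum_\nu\sum_{i=0}^{d-2}\mu_\nu(x)\,w^i\,q_{a,\nu,i}(w), \tag{9}$$

where the polynomials $q_{a,\nu,i}$ have degree at most two and are nonnegative on $\beta4^{\mathbb Z}$.

*The formulation.* Name $x$, $f$, $\bar t$, $w$, $\Phi(\bar t,w)$ and $\mu_\nu w^i$ for $0\le i\le d$. Require

$$(E\bar t,\ Ew,\ E\Phi(\bar t,w))\in R_\Phi .$$

For each $\nu$ and $i\le d-2$, require $E[\mu_\nu w^i(1,w,w^2)]$ to lie in the cone of Lemma 7, for a progression in $\beta4^{\mathbb Z}$ containing all values of $w$. Evaluations are feasible, and the size is $O(\ell(\varepsilon))$.

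Convexity of $\Phi$ gives $EK_a\ge-\varepsilon$. By (9), the last term of (8) has a nonnegative value under $E$. Hence

$$Ef\ge f(a)+f'(a)(Ex-a)-\varepsilon .$$

A fixed finite set of offsets $\beta$ suffices to write every $a\in X$ in the required form. Include the constraints for all these offsets and take $a=Ex$. This gives $Ef\ge f(Ex)-\varepsilon$. ∎

## 3. Optimal Quadratic Relaxations of Trigonometric Functions.

### 3.1. Factorable functions are tame.

We use the theta-function form of the AGM. For $\operatorname{Re}t>0$, let

$$\vartheta_2(t)=\sum_{k\in\mathbb Z}e^{-\pi(k+1/2)^2t},\qquad\vartheta_3(t)=\sum_{k\in\mathbb Z}e^{-\pi k^2t},\qquad\vartheta_4(t)=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi k^2t}.$$

These functions are positive for real $t>0$ and satisfy the classical identities [3, Chapter 2]

$$\begin{aligned}2\vartheta_3(2t)^2&=\vartheta_3(t)^2+\vartheta_4(t)^2,&\vartheta_4(2t)^2&=\vartheta_3(t)\vartheta_4(t),\\ t\,\vartheta_3(t)^2&=\vartheta_3(1/t)^2,&t\,\vartheta_4(t)^2&=\vartheta_2(1/t)^2.\end{aligned} \tag{10}$$

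They give a short scheme whose constant grows as $\varepsilon\to0$. Repeated square roots will remove this growth.

**Proposition 9.** *The function $\log(1+x)$ is tame at $0$.*

*Proof.* Let $N\ge4$ and $K=\lceil2\log_2N\rceil$. For complex $|x|<1/2$, put

$$\xi=\log(1+x),\qquad t=\frac{\pi}{2(N-\xi)},\qquad a_j=t\,\vartheta_3(2^jt)^2,\qquad b_j=t\,\vartheta_4(2^jt)^2 .$$

Here $|\xi|<1$ and $\operatorname{Re}t\ge1/(2N)$. By (10), $a_{j+1}=(a_j+b_j)/2$ and $b_{j+1}^2=a_jb_j$. The series and (10) also give, uniformly in $x$,

$$a_0=1+O(e^{-N}),\qquad b_0=4e^{\xi-N}(1+O(e^{-N})),\qquad a_K=t\,(1+O(e^{-N})).$$

Normalize at $x=0$ by setting $\alpha_j=a_j/a_j(0)-1$ and $\beta_j=b_j/b_j(0)-1$. With $\lambda_j=a_j(0)/(a_j(0)+b_j(0))\in(0,1)$, we obtain

$$\begin{aligned}\alpha_0&=e_1,\qquad\beta_0=x+e_2,\\ \alpha_{j+1}&=\lambda_j\alpha_j+(1-\lambda_j)\beta_j,\\ \beta_{j+1}&=\tfrac12(\alpha_j+\beta_j+\alpha_j\beta_j-\beta_{j+1}^2),\\ \xi&=N\alpha_K-\xi\alpha_K+e_3 .\end{aligned}$$

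The errors vanish at $0$. By the Schwarz lemma, $|e_i|\le\varepsilon'|x|$ with $\varepsilon'=O(Ne^{-N})$.

List $x$, the errors and the products first, and break the sums into binary steps. This list has length $O(K)$ and satisfies Definition 3, except for the bound $|\alpha|+|\beta|\le1$. To restore the bound, divide each member by a weight $\omega_j$. Take $\omega_j=\max\{1,|\alpha|\omega_k+|\beta|\omega_m\}$ for a linear step, and $\omega_j=1$ otherwise.

All weights are at most $N2^{O(K)}$. We thus have a $(B,\varepsilon')$-scheme $(g_j)$ with $B=N^{O(1)}$, in which $\log(1+x)=c\,g(x)$ for a member $g$ and some $|c|\le B$.

Let $T=2^k\in[B^2,2B^2)$. List the functions $Tg_j(x/T)$, followed by the functions $BT\hat g_j(x/T)$. Written in terms of the first group, every product has a coefficient of absolute value at most $B^2/T\le1$. Moreover,

$$T\log(1+x/T)=x+\frac cB\,BT\hat g(x/T).$$

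Hence $T\log(1+x/T)$ has a $(2,2B\varepsilon')$-scheme of length $O(K)$.

Now let $u_j=2^j\big((1+x)^{2^{-j}}-1\big)$. Then $u_0=x$ and

$$u_{j+1}=u_j-2^{-j-2}u_{j+1}^2 .$$

Here the weights are $1+\sum_{i<j}2^{-i-2}\le3/2$, so $u_k$ has a $(3,0)$-scheme of length $O(k)$.

Since $\log(1+x)=T\log(1+u_k/T)$, the composition in Lemma 4 gives a $(6,2B\varepsilon')$-scheme of length $O(\log N)$. For a suitable $N=O(\log(1/\varepsilon))$ we have $2B\varepsilon'\le\varepsilon$. ∎

**Corollary 10.** *A function that is factorable on a compact set is tame at every point of that set.*

*Proof.* By Proposition 9 and Lemma 4, $\log$, $\exp$ and $1/x=\pm\exp(-\log(\pm x))$ are tame on their domains. Take a scheme for $\exp$ at $0$, and replace each member by the pair

$$p_j(x)=\frac{g_j(ix)+g_j(-ix)}2,\qquad q_j(x)=\frac{g_j(ix)-g_j(-ix)}{2i}.$$

The coordinate becomes $(0,x)$, and types (S2) and (S3) are preserved. A product becomes

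$$p_j=c(p_kp_m-q_kq_m),\qquad q_j=c(p_kq_m+q_kp_m).$$

Each of these is the average of two products with coefficients $\pm2c$. So $\cos$ and $\sin$ are tame at $0$, and the addition formulas make them tame everywhere. Finally, $\arctan$ is the inverse of $\sin/\cos$. Lemma 4 completes the proof. ∎

### 3.2. The convex hull of a graph.

Let $H_f$ denote the convex hull of the set (1). We can now state the main result.

**Theorem 11.** *Let $f$ be analytic near a compact interval $I$ and tame at each of its points, for instance factorable on $I$. There is a constant $C$ such that, for all $[x^l,x^u]\subseteq I$ and all $\varepsilon$, the set $H_f$ has an $\varepsilon$-relaxation with a parabolic formulation of size at most $C\ell(\varepsilon)$.*

*For sine and cosine, one absolute constant serves all intervals of length at most $2\pi$.*

*Proof.* Assume that $f$ is not affine. By analyticity, $\{x\in I:f''(x)\ge0\}$ has finitely many components. Apply Proposition 8 and its mirror image at each point of the components of positive length. By compactness, these components are covered by finitely many closed intervals $J_i$ on which $f$ has small relaxations.

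Let $g$ be the convex envelope of $f$ on $[x^l,x^u]$. At an interior point where $g=f$, the tangent to $f$ underestimates $f$ on the whole interval, and $f''\ge0$.

Suppose that two contact points $x_1<x_2$ lie in the same component, and let $x\in[x_1,x_2]$. The tangent at $x$ underestimates $f$ on $[x_1,x_2]$. If $x_2<x^u$, then on $[x_2,x^u]$ it lies below the tangent at $x_2$, and hence below $f$. The same holds on the left, so $x$ is also a contact point.

The contact set therefore has a bounded number of components, and $g$ is affine between them. Thus $[x^l,x^u]$ splits into a bounded number of pieces on each of which $g$ is affine or is the restriction of $f$ to a subinterval of some $J_i$. By (7), $g$ has small relaxations, with a constant depending only on $f$ and $I$.

Treat the concave envelope in the same way and intersect the two sets. The last assertion follows by periodicity. ∎

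### 3.3. A matching lower bound.

**Theorem 12.** *Fix $x^l<x^u$, and let $f$ be the sine or the cosine. Suppose that an $\varepsilon$-relaxation of $H_f$ is the projection of a system of size $s$ of equations and weak inequalities of degree at most two, convex or not. Then $s\ge c\,\ell(\varepsilon)$, where $c>0$ depends only on the interval.*

Binary variables are covered through the equations $z^2=z$.

*Proof.* By translation, take $f=\sin$. One of the two envelopes agrees with $f$ on a closed interval $J$ of positive length inside $(x^l,x^u)$. Otherwise both would be piecewise affine and differentiable at their interior contact points, so both would equal the chord. By symmetry, assume it is the convex envelope.

Let $R$ be the relaxation, and put $\varphi(x)=\inf\{y:(x,y)\in R\}$. The tangent inequalities give $|\varphi(x)-\sin x|\le2\varepsilon$ on $J$.

Adding squared slack variables and summing squares turns the system into one quartic equation in at most $2s$ variables. By quantifier elimination [14], the projection of such a set to the plane is a Boolean combination of sign conditions on $2^{O(s)}$ polynomials of degree $2^{O(s)}$. The product $P$ of the nonzero ones vanishes on the boundary of $R$ and has degree $D\le2^{O(s)}$.

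Scale $P$ so that its largest coefficient has absolute value one, and put $G(x)=P(x,\sin x)$. Since $P(x,\varphi(x))=0$, we have $|G|\le\varepsilon e^{O(D)}$ on $J$. On any fixed complex disc, $|G|\le e^{O(D)}$. Apply the two-constants theorem in a large disc slit along $J$. It gives

$$\max_{|x|\le1}|G(x)|\le\varepsilon^{\omega}e^{O(D)}, \tag{11}$$

where $\omega>0$ is the minimum over the unit disc of the harmonic measure of $J$.

The functions $x^j\sin^kx$, $0\le j,k\le D$, are linearly independent. They all solve the differential equation

$$\prod_{|k|\le D}\Big(\frac d{dx}-ik\Big)^{D+1}h=0,$$

of order $N=(D+1)(2D+1)$. The matrix of their derivatives of orders $0,\dots,N-1$ at the origin therefore has full column rank. Its entries are integers, bounded by $N!\,2^D$ by Cauchy's estimates.

Cramer's rule, applied to a nonsingular maximal square submatrix, gives $|G^{(m)}(0)|\ge e^{-O(N^3)}$ for some $m<N$. Hence the left side of (11) is at least $e^{-O(N^3)}$. It follows that $\log(1/\varepsilon)=O(D^6)\le2^{O(s)}$. ∎

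## 4. Optimal Transmission Switching.

### 4.1. Perspective formulations.

We recall the disjunctive construction of [5]. Take a parabolic or perspective formulation of a nonempty bounded set $R$, and a variable $\mu\ge0$. Multiply all constant terms by $\mu$, and replace each parabola by $q^2\le\mu p$, $p\ge0$.

For $\mu>0$, the new system projects onto $\mu R$. For $\mu=0$, its solutions are recession directions of the original system, so they project to $0$. Summing such systems with multipliers that add to one gives the convex hull of a finite union, with size proportional to the total size.

In particular, Theorem 11 gives $\varepsilon$-relaxations with perspective formulations of size $O(\ell(\varepsilon))$ for the on/off hull of (1), when the off state is a box as in [2].

### 4.2. The joint hull of sine and cosine.

Separate hulls ignore part of the coupling between two functions of the same angle. Let

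$$\gamma(\theta)=(\theta,\cos\theta,\sin\theta),\qquad H=\operatorname{conv}\{\gamma(\theta):\theta^l\le\theta\le\theta^u\}.$$

**Theorem 13.** *If $0<\theta^u-\theta^l\le\pi$, then $H$ has an $\varepsilon$-relaxation with a perspective formulation of size $O(\ell(\varepsilon))$, with an absolute constant.*

*Proof.* Put $\delta=\theta^u-\theta^l$. If $\delta\le\varepsilon$, a cube centered at $\gamma(\theta^l)$ suffices, so assume $\delta>\varepsilon$. We relax the two cones generated by the arc from its endpoints, and intersect them.

For $\tau\in[0,1]$, let

$$\phi(\tau)=\frac\pi2+2\arctan(2\tau-1),\qquad\psi(\tau)=\frac{\tau^2+(1-\tau)^2}{2}\cdot\frac{\phi(\tau)}\tau .$$

The function $\phi$ increases from $0$ to $\pi$. By Corollary 10 and Lemma 4, $\psi$ is tame on $[0,1]$. Since $\tan(\phi/2)=\tau/(1-\tau)$,

$$(\phi,\ \sin\phi,\ 1-\cos\phi)=\frac{2\tau}{\tau^2+(1-\tau)^2}\,(\psi(\tau),\ 1-\tau,\ \tau). \tag{12}$$

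The scalar factor lies in $[0,3]$. Let $Q$ be the $\varepsilon'$-relaxation given by Theorem 11 for $\psi$ on $[0,\phi^{-1}(\delta)]$, and put

$$K=\operatorname{conv}\big(\{0\}\cup\{3(y,1-\tau,\tau):(\tau,y)\in Q\}\big).$$

This set has a perspective formulation of size $O(\ell(\varepsilon'))$. It contains the curve (12) for $0\le\phi\le\delta$, and lies within $O(\varepsilon')$ of the closed convex cone generated by that curve.

Both $\gamma(\theta^l+\phi)-\gamma(\theta^l)$ and $\gamma(\theta^u-\phi)-\gamma(\theta^u)$ are orthogonal images of (12). We thus obtain congruent copies $K_l$ and $K_u$ of $K$, with apexes $\gamma(\theta^l)$ and $\gamma(\theta^u)$, and both contain $H$.

To bound the error of $K_l\cap K_u$, we use a standard argument for Chebyshev systems [11]. Identify affine functions on $\mathbb R^3$ with elements of the span of $1,\theta,\cos\theta,\sin\theta$. Those that are nonnegative on $[\theta^l,\theta^u]$ form a closed pointed cone.

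By Rolle's theorem, a nonzero element $p$ of this cone has at most three zeros in the interval, counted with multiplicity. If $p$ is positive at both endpoints, it thus has no zero or exactly one double zero. The functions satisfying the same vanishing conditions form a space of dimension at least two, and small perturbations of $p$ in this space remain nonnegative. So $p$ is not extreme.

Every $p$ in the cone is therefore a sum $p_l+p_u$ of elements of the cone with $p_l(\theta^l)=p_u(\theta^u)=0$.

The gradient in $\mathbb R^3$ of any element $q$ of the span has norm $O(\delta^{-3}\max_{[\theta^l,\theta^u]}|q|)$. To see this, use the basis $1,\phi,1-\cos\phi,\phi-\sin\phi$, with $\phi=\theta-\theta^l=\delta t$. After division by $1,\delta,\delta^2,\delta^3$, it converges uniformly on $0\le t\le1$ to $1,t,t^2/2,t^3/6$ as $\delta\to0$. Compactness in $\delta$ gives the bound.

Now let $p$ have unit gradient and minimum zero on $H$. Then $0\le p_l,p_u\le p=O(1)$ on the arc, so $p_l$ and $p_u$ have gradients of norm $O(\delta^{-3})$. Each is nonnegative on the exact cone at its endpoint. Consequently $p\ge-O(\varepsilon'\delta^{-3})$ on $K_l\cap K_u$.

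By separation, $K_l\cap K_u$ lies within $O(\varepsilon'\delta^{-3})$ of $H$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon^4$. ∎

### 4.3. A switchable line.

Consider the variables $(v_i,v_j,\theta,c,s,w^R,w^I,z)$ of a line in the QC model. The voltage magnitudes range over a box $B\subset\mathbb R_+^2$ with upper bounds $v_i^u$ and $v_j^u$. The two states of the line are

$$\Gamma_0=\{z=0,\ (v_i,v_j)\in B,\ M_l\le\theta\le M_u,\ c=s=w^R=w^I=0\},$$

$$\Gamma_1=\left\{\begin{array}{l}z=1,\ (v_i,v_j)\in B,\ \theta^l\le\theta\le\theta^u,\\ c=\cos\theta,\ s=\sin\theta,\ w^R=v_iv_jc,\ w^I=v_iv_js\end{array}\right\}.$$

**Theorem 14.** *Let $0<\theta^u-\theta^l\le\pi$ and $\nu=\max\{1,v_i^uv_j^u\}$. Then $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$ has a $\nu\varepsilon$-relaxation with a perspective formulation of size $O(\ell(\varepsilon))$, with an absolute constant. For fixed line data, this order is optimal among all systems of quadratic constraints.*

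*Proof.* For fixed $\theta$, a point of $\Gamma_1$ is affine in each of $v_i$ and $v_j$ separately. So $\operatorname{conv}\Gamma_1$ is generated by the points with $(v_i,v_j)$ at a corner of $B$.

Each corner contributes an affine image of $H$, under a map that enlarges distances by at most $\nu$. Replace $H$ by the relaxation of Theorem 13, and apply Section 4.1 to these four images and the box $\Gamma_0$.

Conversely, fix $z=1$ in any $\nu\varepsilon$-relaxation and project onto $(\theta,s)$. Points of the hull with $z\ge1-\nu\varepsilon$ are within $O(\varepsilon)$ of $\operatorname{conv}\Gamma_1$. The projection is thus an $O(\varepsilon)$-relaxation of $H_{\sin}$, and Theorem 12 applies. ∎

The squares $w_i=v_i^2$ and the thermal limits are not part of this hull. Their usual convex constraints can be added separately.

## 5. Conclusion.

On a fixed interval, the smallest convex quadratic $\varepsilon$-relaxation of the hull of sine or cosine has size $\Theta(\log\log(1/\varepsilon))$. This is exponentially smaller than any polyhedral relaxation, and non-convex quadratic constraints or binary variables save at most a constant factor. The upper bound extends to all univariate factorable functions without singularities, and to multivariate ones with positive definite Hessian on a polytope. With perspective constraints, it also covers the trigonometric and trilinear terms of a switchable line with angle range at most $\pi$.

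The constants have not been optimized, and some come from compactness arguments. We make no claim about the bit size of the coefficients or about solver performance.
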